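\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\br}{\mathbf{r}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bj}{\mathbf{j}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}:}

\title{\LARGE \bf A first integral for motion camouflage
in three dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study motion camouflage in three dimensions for a
curvature-controlled pursuer and an evader whose speed is at most a
known fraction $\nu<1$ of the pursuer's. The steering law of Reddy,
Justh and Krishnaprasad is given a state-dependent gain with a
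parameter $n\ge1$, and is preceded when necessary by a turn toward
the evader. After the turn, the closed loop conserves a unit vector.
It follows that from every non-collision state the evader is captured
in finite time, and that the bearing stays within $3\pi/n$ of its
initial value. No bound on the evader's curvature or acceleration is
needed. If the evader's velocity and the pursuer's speed are
continuous, the state tends to exact motion camouflage at capture,
for each fixed $n$. In contrast, a constant gain allows a distant
evader of arbitrarily small curvature to nearly reverse the bearing.
So does every smooth navigation ratio greater than one that depends
only on the lead angle, apart from the one-parameter family
containing ours.
\end{abstract}

\section{Introduction}

A pursuer can conceal its approach by moving so that its target sees
it in an unchanging direction, or in front of an unchanging landmark.
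This behavior, called motion camouflage, has been reported in
hoverflies \cite{srini95} and dragonflies \cite{mizutani}.
Echolocating bats produce the same geometry when they intercept
insects \cite{ghose}.

Justh and Krishnaprasad \cite{jk} derived a planar feedback law for
this behavior, {\it motion camouflage proportional guidance} (MCPG).
Reddy, Justh and Krishnaprasad \cite{rjk} extended it to three
dimensions. Their result concerns a quantity $\Gamma\in[-1,1]$ that
equals $-1$ during a camouflaged approach. It states that for each
$\epsilon>0$, a large enough constant gain gives
$\Gamma\le-1+\epsilon$ at some time. Besides a speed advantage for
the pursuer and distinct initial positions, it requires two-sided
bounds on both speeds, bounds on their rates of change, a bound on
the evader's curvature, and $\Gamma(0)<1$. The gain depends on these
data and grows without bound as $\epsilon\to0$. Later work treated
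sensorimotor delay \cite{delay}, a stochastic evader \cite{stoch},
and sensory noise \cite{raju}. The bat data discussed in \cite{delay}
point to a modest gain, which is one reason to ask what can be
achieved without a high-gain limit.

Related guarantees are known in guidance. Capture by
three-dimensional {\it pure proportional navigation guidance} (PPNG)
is analyzed in \cite{songha,ohha}. Nonsmooth laws can stop the
rotation of the line of sight in finite time, given a bound on the
target's acceleration \cite{zhou}. In the plane, Patra, Jha and Hota
\cite{patra} give conditions under which a pursuer of bounded turn
rate comes within a positive radius of an evader restricted only in
speed. To our knowledge, none of these results keeps the bearing
within a small angle over an entire three-dimensional engagement,
uniformly in the initial range and in the evader's maneuvers.

Here we obtain such a bound. We keep the steering direction of MCPG,
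let the gain depend on the state, and add an initial turn for
unfavorable headings. The law has a parameter $n\ge1$ and stores no
reference direction. Suppose that the ratio of speeds is at most
$\nu<1$ and that the pursuer's speed is bounded away from zero.
Proposition 1 then gives exact capture from every non-collision
state, with the bearing confined to within $3\pi/n$ throughout. For
continuous velocities it gives $\Gamma\to-1$ with $n$ fixed, so one
law and one trajectory serve for every $\epsilon$. Under the
hypotheses of \cite{rjk}, and for $n>3$, the pursuer's curvature is
bounded up to capture. In general we bound it only by a multiple of
the inverse range.

Propositions 2 and 3 show why the gain has to be changed. With a
constant MCPG gain, or with PPNG of any navigation constant $N>1$
other than $2$, a distant and gently turning evader can nearly
reverse the bearing while $\Gamma$ remains as close to $-1$ as
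desired. Proposition 4 adapts our law, for suitably aligned initial
states, to camouflage against a finite point, a problem raised in
\cite{rjk}.

\section{Pursuit-evasion model}

As in \cite{rjk}, the pursuer has position $\br_p$, speed $\nu_p$,
and a natural Frenet frame $\{\bx_p,\by_p,\bz_p\}$ \cite{bishop}:
\begin{equation}
\label{model}
\begin{aligned}
\dot\br_p&=\nu_p\bx_p, &
\dot\bx_p&=\nu_p(u_p\by_p+v_p\bz_p),\\
\dot\by_p&=-\nu_pu_p\bx_p, &
\dot\bz_p&=-\nu_pv_p\bx_p .
\end{aligned}
\end{equation}
The controls are the natural curvatures $u_p$ and $v_p$. The speed is
not a control. It is any measurable, locally bounded function with
$\nu_p\ge\nu_p^{\mathit{low}}>0$.

The evader follows any locally absolutely continuous path $\br_e$
with $|\dot\br_e|\le\nu\nu_p$, where $0<\nu<1$ is a constant. It may
stop, reverse, or turn sharp corners. Our estimates hold path by
path, so they also apply to an evader that reacts to the pursuer.
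Differential equations are understood to hold almost everywhere.

We use the pursuer's arc length $s=\int_0^t\nu_p$ as the independent
variable, and write a prime for $d/ds$. Finite arc length means
finite time, since $t\le s/\nu_p^{\mathit{low}}$. With $\bx=\bx_p$
and $\bq=\dot\br_e/\nu_p$,
\begin{equation}
\br_p'=\bx,\qquad \br_e'=\bq,\qquad |\bq|\le\nu .
\end{equation}
Choosing the controls amounts to choosing $\bx'\perp\bx$, and the
pursuer's curvature is $|\bx'|$. The hypotheses of \cite{rjk} imply
that $\bq$ is Lipschitz in $s$. Here it need only be measurable.

\subsection{Characterizing motion camouflage}

Let $\br=\br_p-\br_e$ be the baseline, $\rho=|\br|$ the range, and
$\rho_0=\rho(0)>0$. {\it Capture} means $\rho=0$. We write
$s_c\in(0,\infty]$ for the first such $s$, and work on $[0,s_c)$.
The {\it bearing} is the unit vector $\be=-\br/\rho$, which points
at the evader. Let $P$ be the orthogonal projection onto $\be^\perp$,
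and let $\bw=P(\bx-\bq)$ be the transverse relative velocity. Then
\begin{equation}
\label{kin}
(\rho\be)'=\bq-\bx,\quad
\rho'=\be\cdot(\bq-\bx),\quad
\be'=-\bw/\rho .
\end{equation}
Motion camouflage with respect to the point at infinity means that
$\be$ is constant, or equivalently that $\bw={\bf 0}$ \cite{jk,rjk}.

The {\it lead angle} $\sigma\in[0,\pi]$ is the angle between $\bx$
and $\be$. We set
\begin{equation*}
h=\cos\sigma=\bx\cdot\be,\qquad S=\sin\sigma=|P\bx|,
\end{equation*}
and $\sigma_*=\arcsin\nu$.

\subsection{Measuring departure from motion camouflage}

The measure used in \cite{jk,rjk} is
\begin{equation}
\Gamma=\frac{\br}{|\br|}\cdot\frac{\dot\br}{|\dot\br|}
=-\frac{\be\cdot(\bx-\bq)}{|\bx-\bq|}.
\end{equation}
It is well defined because $1-\nu\le|\bx-\bq|\le2$.

\head{Lemma 1} If $h\ge0$, then
$1+\Gamma\le2|\bw|^2/(1-\nu)^2$.

\head{Proof} We may assume $|\bw|<1-\nu$. Suppose $\Gamma\ge0$. Then
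$\bq\cdot\be\ge h\ge0$, so $|P\bq+h\be|\le|\bq|\le\nu$. The unit
vector $\bx=\bw+P\bq+h\be$ would then have length less than one.
Hence $\Gamma<0$, and
$1+\Gamma\le1-\Gamma^2=|\bw|^2/|\bx-\bq|^2$. $\Box$

\medskip

The quantity $\Gamma$ controls how fast the bearing moves, but slow
motions can accumulate. We therefore also track the angle
$\angle(\be(s),\be(0))$, which is the displacement that the evader
sees. For $u\le s$, define
\begin{equation}
\Lambda(u,s)=\int_u^s\frac{d\tilde s}{\rho(\tilde s)} .
\end{equation}
From (\ref{kin}),
\begin{equation}
\label{crude}
\Big|\ln\frac{\rho(s)}{\rho(u)}\Big|\le2\Lambda(u,s),\quad
\angle(\be(s),\be(u))\le2\Lambda(u,s).
\end{equation}
Moreover,
\begin{equation}
\label{diverge}
\Lambda(u,s)\to\infty\quad\mbox{as }s\to s_c .
\end{equation}
This follows from (\ref{crude}) if $s_c<\infty$, and from
$\rho\le\rho_0+2s$ otherwise.

\section{Feedback law for motion camouflage}

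We first describe the law, then compute its effect on the bearing,
the range and $\Gamma$, and finally collect the conclusions.

\subsection{Feedback law and interpretation}

The law of \cite{rjk} is $u_p=\mu\,\mathbf{a}\cdot\by_p$,
$v_p=\mu\,\mathbf{a}\cdot\bz_p$, where
$\mathbf{a}=\bx_p\times(\dot\br\times\br/|\br|)$. By (\ref{kin}),
$\mathbf{a}=\nu_p\rho\,(\be\times\be')\times\bx$. In terms of the
{\it navigation ratio} $N=\mu\nu_p\rho$, the law reads
\begin{equation}
\label{law}
\bx'=N(\be\times\be')\times\bx
=N\big[h\be'-(\bx\cdot\be')\be\big].
\end{equation}
MCPG holds $\mu$ constant, and PPNG holds $N$ constant. We instead
fix $n\ge1$, and whenever $\sigma\le\sigma_*$ we use (\ref{law}) with
\begin{equation}
\label{gain}
N=1+\frac{\sqrt{n^2-\sin^2\sigma}}{\cos\sigma}.
\end{equation}
To apply (\ref{law}), (\ref{gain}), the pursuer needs the bearing,
its rate of change, and its own heading. It does not need the range.

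When $\sigma>\sigma_*$, the pursuer turns toward the evader. Write
$\bx=\cos\sigma\,\be+\sin\sigma\,\bff$ with $\bff=P\bx/S$, and steer
so that
\begin{equation}
\label{turn}
\sigma'=-n/\rho,\qquad \bff'=-(\bff\cdot\be')\be .
\end{equation}
Equivalently,
\begin{equation}
\label{turn2}
\bx'=(\be\times\be')\times\bx+\frac{n}{\rho}(S\be-h\bff).
\end{equation}
If $\sigma=\pi$, which can happen only at $s=0$, start (\ref{turn})
with $\bff=\by_p$.

\subsection{Behavior of the bearing under the feedback law}

By (\ref{diverge}) and (\ref{turn}), the turn ends at some $s_1<s_c$
with
\begin{equation}
\label{turnlength}
\Lambda(0,s_1)\le\pi/n .
\end{equation}
If no turn is needed, we put $s_1=0$.

From $s_1$ on, consider (\ref{law}), (\ref{gain}). Where $\rho>0$ and
$h>0$, the closed loop is smooth in the state and affine in $\bq$, so
it has unique local solutions. Define
\begin{equation}
k=\sqrt{n^2-S^2},\qquad \lambda=h+k=Nh .
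\end{equation}
From (\ref{law}),
\begin{equation}
\label{hdot}
h'=-(N-1)\,\bx\cdot\be'=-\frac kh\,\bx\cdot\be' .
\end{equation}
Since $\bx\cdot\bw=S^2-P\bx\cdot\bq\ge S(S-\nu)$, we get
\begin{equation}
(S^2)'=-\frac{2k}{\rho}\,\bx\cdot\bw\le-\frac{2k}{\rho}S(S-\nu).
\end{equation}
Thus $S$ cannot increase while $S>\nu$, and $\sigma\le\sigma_*$
persists. The turn is never needed again, and the solution continues
for as long as $\rho>0$.

\head{Lemma 2 (First integral)} The vector
\begin{equation}
\label{integral}
\bg=(\lambda\be-\bx)/n
\end{equation}
is a constant unit vector on $[s_1,s_c)$, and
$\angle(\be,\bg)\le\arcsin(\nu/n)$ there.

\head{Proof} From $k^2=n^2-1+h^2$ and (\ref{hdot}) we have
$k'=-\bx\cdot\be'$. Hence $\lambda'=-N\bx\cdot\be'$, and
\begin{equation*}
(\lambda\be)'=Nh\be'-N(\bx\cdot\be')\be=\bx' .
\end{equation*}
So $\bg$ is constant. Next, $n\bg=k\be-P\bx$ and $k^2+S^2=n^2$.
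Therefore $|\bg|=1$, $\bg\cdot\be>0$, and
$|P\bg|=S/n\le\nu/n$. $\Box$

\head{Remark} With $\theta=\angle(\be,\bg)$ we have
$\sin\sigma=n\sin\theta$, which has the form of Snell's law. The
pursuer's lead angle thus records how far the bearing has moved from
$\bg$. This is why no separate memory is required. $\Box$

\subsection{Bounds and estimates}

We begin with the range. On $[s_1,s_c)$ let $V=\rho/\lambda$, so that
$\rho\be=V(\bx+n\bg)$. Differentiation gives
\begin{equation}
\label{Veq}
\bq-\bx=V'\lambda\be+V\bx' .
\end{equation}
Taking the dot product with $\bx$, and using $0<\lambda h\le n+1$,
we find
\begin{equation}
\label{Vdot}
V'=-\frac{1-\bq\cdot\bx}{\lambda h}\le-\frac{1-\nu}{n+1}.
\end{equation}
Define
\begin{equation}
\label{Rn}
R_n=\frac{(n+1)\exp(2\pi/n)}{\sqrt{1-\nu^2}+\sqrt{n^2-\nu^2}}\;\rho_0,
\end{equation}
and note that $R_n\to\rho_0$ as $n\to\infty$. By (\ref{crude}) and
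(\ref{turnlength}), $\rho\le\rho_0\exp(2\pi/n)\le R_n$ during the
turn, so $s_1\le\pi R_n/n$. After the turn, $\lambda$ is at least the
denominator in (\ref{Rn}), so $\rho\le(n+1)V(s_1)\le R_n$. As $V>0$
before capture, (\ref{Vdot}) yields
\begin{equation}
\label{capture}
s_c\le R_n\left(\frac{\pi}{n}+\frac1{1-\nu}\right).
\end{equation}

Next we estimate $\bw$. Let $W$ solve the linear equation
$W'=1-W/V$ on $[s_1,s_c)$, with $W(s_1)=\rho(s_1)/k(s_1)$. Then
$W>0$, and we may define
\begin{equation}
\label{qbar}
\bar\bq=\frac{\rho\be}{W}-n\bg .
\end{equation}
By (\ref{kin}) and (\ref{integral}),
$(\rho\be)'=\bq+n\bg-\rho\be/V$. Hence
\begin{align}
\bar\bq'&=\frac{\bq+n\bg-\rho\be/V}{W}
-\frac{\rho\be}{W^2}\Big(1-\frac WV\Big)\nonumber\\
&=\frac{\bq-\bar\bq}{W}.\label{filter}
\end{align}
So $\bar\bq$ is the output of a first-order low-pass filter driven by
$\bq$. For $s_1\le u\le s$, the value $\bar\bq(s)$ is a weighted
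average of $\bar\bq(u)$ and of $\bq$ over $[u,s]$, in which
$\bar\bq(u)$ has weight $\exp(-\int_u^s1/W)$.

At $s_1$ we have $\bar\bq=k\be-n\bg=P\bx$, of length at most $\nu$.
Therefore $|\bar\bq|\le\nu$ throughout. Now (\ref{qbar}) gives
$\rho/W=|\bar\bq+n\bg|$ and $P\bar\bq=-nP\bg=P\bx$, so
\begin{equation}
\label{Wbound}
\frac1W\ge\frac{n-\nu}{\rho},\qquad \bw=P(\bar\bq-\bq).
\end{equation}
It follows that, for $s_1\le u\le s<s_c$,
\begin{align}
|\bw(s)|\le{}&2\nu\exp\big(-(n-\nu)\Lambda(u,s)\big)\nonumber\\
&+\sup_{u\le\tilde s\le s}|\bq(\tilde s)-\bq(s)| .\label{wbound}
\end{align}

Finally, suppose that $\bq$ is Lipschitz with constant $A$ and that
$n>3$. Put $\beta=|\bar\bq-\bq|/\rho$. From (\ref{filter}) and
(\ref{Wbound}), $|\bar\bq-\bq|'\le A-(n-\nu)\beta$. Since
$|\rho'|\le2$, this gives
\begin{equation*}
\beta'\le\frac{A-(n-3)\beta}{\rho}.
\end{equation*}
Integrating, and using $|\be'|=|\bw|/\rho\le\beta$, we obtain
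\begin{equation}
\label{rate}
\frac{|\bw|}{\rho}\le\frac{A}{n-3}
+\frac{2\nu}{\rho(s_1)}\exp\big(-(n-3)\Lambda(s_1,s)\big).
\end{equation}

\subsection{Statement of result}

Following \cite{jk,rjk}, we call motion camouflage {\it accessible in
finite time} if, for each $\epsilon>0$, the inequality
$\Gamma\le-1+\epsilon$ holds at some positive time. In those papers
the gain, and so the trajectory, changes with $\epsilon$. In part (c)
below it does not.

\head{Proposition 1} Let the pursuer (\ref{model}) use (\ref{law}),
(\ref{gain}) for $\sigma\le\arcsin\nu$ and (\ref{turn}) otherwise,
with $n\ge1$ and $0<\nu<1$. Assume:
\begin{itemize}
\item[(H1)] $\nu_p$ is measurable, locally bounded, and bounded below
by a positive constant,
\item[(H2)] $\br_e$ is locally absolutely continuous and
$|\dot\br_e|\le\nu\nu_p$, and
\item[(H3)] $|\br(0)|>0$.
\end{itemize}
Then the following hold for every initial heading.
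\begin{itemize}
\item[(a)] Capture occurs in finite time, and $s_c$ satisfies
(\ref{capture}).
\item[(b)] $\angle(\be(s),\be(0))\le3\pi/n$ on all of $[0,s_c)$. From
some $s_1\le\pi R_n/n$ until capture, the bearing lies in a fixed
cone of half-angle $\arcsin(\nu/n)$.
\item[(c)] If $\bq$ has a left limit at $s_c$, in particular if $\bq$
is continuous, then $\Gamma\to-1$ as $s\to s_c$. Thus motion
camouflage is accessible in finite time with $n$ fixed.
\item[(d)] If $\bq$ is continuous on $[0,2\rho_0/(1-\nu)]$ and
$\epsilon,\delta>0$, then $\Gamma\le-1+\epsilon$ on all of
$[\delta,s_c)$ for $n\ge n_0$. Here $n_0$ depends only on $\epsilon$,
$\delta$, $\nu$, $\rho_0$ and a modulus of continuity of $\bq$ on
that interval.
\item[(e)] If $\bq$ is Lipschitz and $n>3$, then the pursuer's
curvature is bounded on $[0,s_c)$, and $1+\Gamma=O(\rho^2)$ as
$s\to s_c$.
\end{itemize}

\head{Proof} Part (a) is (\ref{capture}). For (b), the bearing moves
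by at most $2\pi/n$ during the turn, by (\ref{crude}) and
(\ref{turnlength}). Afterward it stays in the cone of Lemma 2, whose
angular diameter is $2\arcsin(\nu/n)\le\pi/n$.

For (c), let $s\to s_c$ in (\ref{wbound}) with $u$ fixed. The first
term tends to zero by (\ref{diverge}). The second is uniformly small
when $u$ is near $s_c$. So $\bw\to{\bf 0}$, and Lemma 1 applies.

For (d), let $w_0=(1-\nu)\sqrt{\epsilon/2}$. Choose
$\delta_1\in(0,\delta/2]$ so that $\bq$ varies by at most $w_0/2$ on
subintervals of length $\delta_1$. For large $n$ we have
$s_1\le\delta/2$, $s_c\le2\rho_0/(1-\nu)$, and
$2\nu\exp(-(n-\nu)\delta_1/R_n)\le w_0/2$. Since $\rho\le R_n$,
(\ref{wbound}) with $u=s-\delta_1$ gives $|\bw|\le w_0$ on
$[\delta,s_c)$. Now use Lemma 1.

For (e), during the turn $|\bx'|\le(n+2)/\rho$ by (\ref{turn2}), and
$\rho\ge\rho_0\exp(-2\pi/n)$. After the turn,
\begin{equation}
\label{curv}
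|\bx'|\le N|\be'|\le\frac{n+1}{\sqrt{1-\nu^2}}\,\frac{|\bw|}{\rho}.
\end{equation}
Both claims follow from (\ref{rate}) and Lemma 1. $\Box$

\head{Remark} As $n\to\infty$, the bound in (a) tends to
$\rho_0/(1-\nu)$. No pursuer does better against an evader that flees
along the initial baseline at full speed. Also, by (\ref{rate}) and
(\ref{curv}), in case (e) the curvature after the turn is at most
$(n+1)A/\big((n-3)\sqrt{1-\nu^2}\big)$ plus a decaying transient. So
a narrow cone does not call for sustained sharp turning. For a
general evader, (\ref{curv}) gives only a multiple of $n/\rho$. $\Box$

\head{Remark} The angle in (b) is asymptotically the smallest
possible for the gain used. Suppose $\bx(0)=\be(0)$. Then there is no
turn and $\bg=\be(0)$. Our law satisfies
$|P\bx'|=\lambda|\be'|\le(n+1)|\be'|$, and it keeps the bearing
within $\arcsin(\nu/n)$ of $\be(0)$.

Now take any law, with or without memory, that satisfies
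$|P\bx'|\le(n+1)|\be'|$. Fix $0<b<\nu$ and a unit vector
$\bj\perp\be(0)$, and let the evader use $\bq=P\bx+b\,\bj\times\be$.
Along any solution, $\be'=(b/\rho)\,\bj\times\be$, so $\be$ rotates
about $\bj$ through the angle $\vartheta=b\Lambda(0,s)$. Since
$|(\be\times\bx)'|\le(n+2)\vartheta'$, we have
$|\bq|\le(n+2)\vartheta+b$. The evader therefore obeys (H2) until
$\vartheta=(\nu-b)/(n+2)$, and by (\ref{diverge}) this angle is
reached before capture. No such law can guarantee an angle less than
$\nu/(n+2)$. $\Box$

\section{Comparison with other gains}

We now construct evaders that defeat other choices of gain in
(\ref{law}). In this section $\nu_p\equiv1$, and $\nu\in(0,1)$ is
fixed.

\head{Definition} A steering law {\it loses the bearing} if, for all
$\epsilon,A>0$ and all sufficiently large $\rho_0$, there is a
collision-free solution on an interval $[0,s_2]$ such that
\begin{itemize}
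\item $\bx(0)=\be(0)$,
\item $\bq$ is smooth, with $|\bq|\equiv\nu$ and $|\bq'|\le A$,
\item $\Gamma\le-1+\epsilon$ throughout, and
\item $\angle(\be(s_2),\be(0))\ge\pi-\epsilon$.
\end{itemize}

Such an evader has constant speed and curvature at most $A/\nu^2$, so
it meets the hypotheses of \cite{rjk}. In the constructions below
$\sigma<\sigma_*$ throughout, so adding the turn (\ref{turn}) would
not help.

\subsection{Gains that depend on the lead angle}

\head{Proposition 2} Let $N>1$ be a smooth function of
$h\in(\sqrt{1-\nu^2},1]$. If $N$ is not given by (\ref{gain}) for any
$n\ge\nu$, then (\ref{law}) loses the bearing. In particular, this
holds for every constant $N>1$ other than $N=2$.

\head{Proof} Describe a configuration by $\sigma\in[0,\sigma_*)$ and
a right-handed orthonormal frame $\{\be,\bff,\bj\}$, with
$\bx=h\be+S\bff$. Equation (\ref{law}) is a condition on the path
$(\be,\bx)$ that is unaffected by reparametrization or reversal. Set
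\begin{equation*}
\Theta(\sigma)=\int_0^\sigma\frac{d\tilde\sigma}{N-1},\qquad
\phi(\sigma)=\arctan\frac{\tan\sigma}{N-1},
\end{equation*}
and let $B=\{\mathbf{b}_1,\mathbf{b}_2,\bj\}$ be the frame with
\begin{equation*}
\mathbf{b}_1=\cos\Theta\,\be-\sin\Theta\,\bff,\quad
\mathbf{b}_2=\sin\Theta\,\be+\cos\Theta\,\bff .
\end{equation*}
Two kinds of motion satisfy (\ref{law}).

(i) Vary $\sigma$ with $B$ fixed. Then $d\be=\bff\,d\Theta$ and
$d\bff=-\be\,d\Theta$, so
\begin{equation*}
d\bx=(h\bff-S\be)(d\Theta+d\sigma)=N(h\bff-S\be)\,d\Theta,
\end{equation*}
as required.

(ii) Keep $\sigma$ fixed, and rotate the frame about
$\mathbf{c}=Nh\be-\bx$. With angular velocity $\mathbf{c}$, the
velocities of $\be$ and $\bx$ are $\be\times\bx$ and
$Nh\,\be\times\bx$, so (\ref{law}) holds. The axis
$\mathbf{c}=(N-1)h\be-S\bff$ has direction
\begin{equation*}
\cos\phi\,\be-\sin\phi\,\bff
=\cos(\phi-\Theta)\,\mathbf{b}_1-\sin(\phi-\Theta)\,\mathbf{b}_2 .
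\end{equation*}

Suppose $\phi\equiv\Theta$. Then for $\sigma>0$ we have
$\Theta\in(0,\pi/2)$ and $\cot\Theta\,d\Theta=\cot\sigma\,d\sigma$.
So $\sin\sigma=n\sin\Theta$ for a constant $n$, and $n\ge\nu$ because
$\sin\Theta<1$. Then
$N-1=\tan\sigma/\tan\Theta=\sqrt{n^2-S^2}/h$, which is excluded.

Since $\phi-\Theta$ is continuous and vanishes at $0$, there is
therefore $\sigma_1\in(0,\sigma_*)$ at which $0<|\phi-\Theta|<\pi$.
The motions (ii) at $\sigma=0$ and at $\sigma=\sigma_1$ rotate $B$
about two non-parallel axes fixed in $B$, and (i) passes between
these values of $\sigma$ without moving $B$. Rotations about two
non-parallel axes generate $SO(3)$. Also $\be=\mathbf{b}_1$ when
$\sigma=0$. Hence finitely many motions lead from $\bx=\be=\be(0)$ to
$\bx=\be=-\be(0)$. Coming smoothly to rest between them, we obtain a
smooth path $(\be(\tau),\bx(\tau))$, $0\le\tau\le1$, that satisfies
(\ref{law}) and has $S\le\sin\sigma_1<\nu$.

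It remains to find an evader that produces this path. For small
$b>0$, the vector $\bp=P\bx+b\,d\be/d\tau$ has length less than
$\nu$. Define
\begin{gather*}
\bq=\bp-\sqrt{\nu^2-|\bp|^2}\;\be,\\
\frac{d\ln\rho}{d\tau}=\frac{\be\cdot(\bq-\bx)}{b},\qquad
\frac{ds}{d\tau}=\frac{\rho}{b}.
\end{gather*}
Then $(\rho\be)'=\bq-\bx$, so this is a closed-loop solution, and
$\rho\ge\rho_0\exp(-2/b)$. We have $|\bw|=b\,|d\be/d\tau|$, so
Lemma 1 gives $\Gamma\le-1+\epsilon$ for small $b$. With $b$ fixed,
$|\bq'|=(b/\rho)|d\bq/d\tau|\le A$ for large $\rho_0$.

Finally, (\ref{gain}) says that $(N-1)^2h^2=n^2-1+h^2$. For constant
$N>1$ this forces $n=1$ and $N=2$. $\Box$

\head{Remark} The drift is a holonomy effect, and the argument is of
a type familiar from nonholonomic control. The exception $N=2$
resembles the exception of equal radii for one sphere rolling on
another \cite{licanny}. $\Box$

\subsection{Constant gain}

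\head{Proposition 3} For every constant $\mu>0$, the law (\ref{law})
with $N=\mu\rho$ loses the bearing. Moreover, if $\bq$ is constant
and $\bw(0)\ne{\bf 0}$, it never achieves capture.

\head{Proof} For the second claim, let
$\mathbf{m}=\br\times\br'=\br\times\bw$. By (\ref{kin}) and
(\ref{law}), $P\bx'=-\mu h\bw$. For constant $\bq$, this gives
$\mathbf{m}'=\br\times\bx'=-\mu h\,\mathbf{m}$. Hence
$2\rho\ge|\mathbf{m}|\ge|\mathbf{m}(0)|\exp(-\mu s)>0$.

For the first claim, use an orthonormal frame $\{\bff_1,\bff_2,\be\}$
with $\bff_i'=-(\bff_i\cdot\be')\be$, and write
$\bx=\xi_1\bff_1+\xi_2\bff_2+h\be$. For $h>0$, (\ref{law}) is
equivalent to its two transverse components,
\begin{equation}
\label{components}
\xi_i'=(\mu\rho-1)\,h\;\bff_i\cdot\be' .
\end{equation}
We make $\xi=(\xi_1,\xi_2)$ travel around a circle. Put
\begin{equation*}
\xi(\tau)=\frac\nu4(1-\cos\tau,\ \sin\tau),\qquad
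\zeta(\tau)=\frac1h\frac{d\xi}{d\tau},
\end{equation*}
where $h=\sqrt{1-|\xi|^2}$. Take $b\in(0,1)$ so small that
$|\xi+b\zeta|\le3\nu/4$, and let
$\gamma=\sqrt{\nu^2-|\xi+b\zeta|^2}$. While $\mu\rho>1$, define a
motion by $\tau(0)=0$ and
\begin{gather*}
\tau'=b\Big(\mu-\frac1\rho\Big),\qquad \rho'=-(h+\gamma),\\
\be'=\frac b\rho\sum_i\zeta_i\bff_i,\qquad
\bq=\sum_i(\xi_i+b\zeta_i)\bff_i-\gamma\be .
\end{gather*}
Then (\ref{kin}) and (\ref{components}) hold, $\bx(0)=\be(0)$, and
$|\bq|\equiv\nu$. We have $|\bw|=b|\zeta|$ and $0<\tau'\le b\mu$, and
the frame turns at the rate $|\be'|\le b\mu|\zeta|$. Hence
$|\bq'|\le Cb\mu$, with $C$ depending only on $\nu$. Using Lemma 1,
fix $b$ so small that $\Gamma\le-1+\epsilon$ and $|\bq'|\le A$.

Let $\eta=1/(\mu\rho_0)$, $\hat\rho=\rho/\rho_0$ and
$c(\tau)=(h+\gamma)/b>0$. Then
\begin{gather*}
\frac{d\hat\rho}{d\tau}=-\frac{\eta\,c\,\hat\rho}{\hat\rho-\eta},\\
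\frac{d\be}{d\tau}=\frac{\eta\sum_i\zeta_i\bff_i}{\hat\rho-\eta},
\qquad
\frac{d\bff_i}{d\tau}=-\frac{\eta\,\zeta_i\be}{\hat\rho-\eta}.
\end{gather*}
We apply the periodic averaging theorem \cite[Ch.~2]{svm}. Let
$dZ/d\tau=\eta F(Z,\tau,\eta)$ with $F$ smooth and $2\pi$-periodic in
$\tau$, and let $\bar F$ be the mean of $F(Z,\cdot,0)$. The theorem
states that if a solution of $dZ/d\tau=\eta\bar F(Z)$ stays in a
compact subset of the open domain for $0\le\eta\tau\le T$, then for
small $\eta$ the true solution with the same initial value stays
within $O(\eta)$ of it on that interval.

Write $\bar c$ and $\bar\zeta$ for the means of $c$ and $\zeta$.
Since $h^2=1-\frac{\nu^2}{8}(1-\cos\tau)$, the factor $1/h$ is a
strictly decreasing function of $\cos\tau$. So
$\zeta_2=\nu\cos\tau/(4h)$ has negative mean, and $\bar\zeta\ne0$.
With $\bff=\sum_i\bar\zeta_i\bff_i/|\bar\zeta|$, the averaged system
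gives
\begin{equation*}
\frac{d\hat\rho}{d\tau}=-\eta\bar c,\quad
\frac{d\be}{d\tau}=\frac{\eta|\bar\zeta|}{\hat\rho}\,\bff,\quad
\frac{d\bff}{d\tau}=-\frac{\eta|\bar\zeta|}{\hat\rho}\,\be .
\end{equation*}
Its bearing moves along a great circle through the angle
$(|\bar\zeta|/\bar c)\ln(1/\hat\rho)$. This angle reaches $\pi$ at a
positive value of $\hat\rho$ and a finite value of $\eta\tau$, both
independent of $\eta$. For large $\rho_0$, the true solution
therefore keeps $\mu\rho=\hat\rho/\eta>1$ and brings $\be$ within an
angle $\epsilon$ of $-\be(0)$. $\Box$

\section{Motion camouflage with respect to a finite point}

Suppose the pursuer is to appear in front of a fixed point $\br_f$.
Guidance laws of proportional navigation type for this problem are
discussed in \cite{carey,rano}. To obtain a guarantee under the speed
restriction alone, we keep the relation $\bx+n\bg=\lambda\be$, but
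now let
\begin{equation*}
D=|\br_p-\br_f|,\qquad \bg=(\br_p-\br_f)/D,
\end{equation*}
so that $\bg'=(\bx-(\bx\cdot\bg)\bg)/D$. Differentiating the
relation, projecting by $P$, and using $\bx\cdot\bx'=0$, we are led
to
\begin{equation}
\label{finite}
\bx'=\bp-\frac{\bx\cdot\bp}{h}\,\be,\qquad
\bp=\lambda\be'-nP\bg' .
\end{equation}

\head{Proposition 4} Assume (H1)--(H3) and
$n\ge\max(1,\nu/\sqrt{1-\nu^2})$. Suppose that initially $D>0$,
$\sigma\le\sigma_*$ and $\bx+n\bg=\lambda\be$. (This holds if the
pursuer starts on the open segment from $\br_f$ to the evader and
heads at the evader.) Then (\ref{finite}) achieves capture in finite
time. Until capture, the angle between the pursuer and $\br_f$, as
seen from the evader, is at most $\arcsin(\nu/n)$.

\head{Proof} Let $\theta=\angle(\be,\bg)$. Initially
$n\cos\theta=k>0$ and $n\sin\theta=S\le\nu$. On the open set of
positions with $\rho,D,\cos\theta>0$ and $n\sin\theta<1$, solve
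\begin{equation*}
\br_p'=\Big(n\cos\theta+\sqrt{1-n^2\sin^2\theta}\Big)\be-n\bg .
\end{equation*}
The right side is a unit vector $\bx$ with the given initial value.
It satisfies $h>0$, $S=n\sin\theta$ and $\bx+n\bg=\lambda\be$. It
therefore obeys (\ref{finite}), and by uniqueness this is the
closed-loop solution. Along it,
\begin{equation*}
(\cos\theta)'=\frac{\bx\cdot\bw}{n\rho}+\frac{\lambda\sin^2\theta}{D}
\ge\frac{S(S-\nu)}{n\rho},
\end{equation*}
so $S\le\nu$ persists. Next, $D'=\bx\cdot\bg=(hk-S^2)/n\ge0$, because
\begin{equation*}
h^2k^2-S^4=n^2(1-S^2)-S^2\ge0 .
\end{equation*}
Thus the solution continues as long as $\rho>0$.

The right side of (\ref{Veq}) gains the term $nV\bg'$. Since
$\bx\cdot\bg'\ge0$, we still have $V'\le-(1-\nu)/(n+1)$, which forces
capture. Finally, $\theta\le\arcsin(\nu/n)$ is the exterior angle at
$\br_p$ of the triangle $\br_f,\br_p,\br_e$, so it bounds the
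interior angle at $\br_e$. $\Box$

\section{Connection to missile guidance}

Lemma 2 has two classical antecedents. In planar PPNG, the heading
angle minus $N$ times the line-of-sight angle is constant
\cite{guelman}. This is why a large navigation constant confines the
bearing in the plane. Proposition 2 shows that the confinement is
lost in three dimensions.

In {\it true} proportional navigation with a fixed coefficient $c$
\cite{shneydor}, the acceleration is $c\,\dot\be$, so
$\dot\br_p-c\,\be$ is conserved in any dimension. That law changes
the pursuer's speed, and cannot be realized by the curvature controls
of (\ref{model}). Our law has the form $\bx'=(\lambda\be)'$. Its
transverse part is that of true proportional navigation, and the
variation of $\lambda$ supplies the component along the line of sight
that keeps $\bx'$ perpendicular to $\bx$.

For large $n$, (\ref{gain}) is close to $1+n/\cos\sigma$. Raising the
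navigation ratio to compensate for the lead angle is an established
idea; see, e.g., \cite{tiwari}. What appears to be new is the exact
form (\ref{gain}), its first integral, and the fact that among smooth
ratios $N(h)>1$ no other form confines the bearing.

\section{Directions for further work}

Our analysis assumes that the commanded curvature is applied without
saturation, delay or noise. Each of these would make $\bg$ drift, and
estimates of that drift would connect the present results with
\cite{delay,raju}. For a finite point, it remains to design an
initial maneuver that reaches the aligned states of Proposition 4
from general ones. On the biological side, (\ref{gain}) prescribes a
specific increase of the navigation ratio with lead angle, which
could be compared with recorded flights of bats and dragonflies.

\end{document}
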